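\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\MI}{{\rm MI}}

\begin{document}
\title{On Detecting Some Defective Items\\ with High Confidence in Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Detecting Some Defective Items with High Confidence}
\institute{}
\maketitle

\begin{abstract}
A group test reveals whether a chosen subset of $n$ items contains a defective item. We study how many tests are needed to find $\ell$ of the $d\ge 2\ell$ defective items with failure probability at most $\delta$. For non-adaptive algorithms that do not know $d$, Bshouty and Haddad-Zaknoon proved the lower bound $\Omega(\frac{\ell\log^2 n}{\log\ell+\log\log n})$. Bshouty improved it to $\Omega(\ell\log^2(n/\ell))$, which is tight for constant $\delta$. Neither bound grows as $\delta$ tends to zero.

When $d$ is unknown, we prove that for every $0\le\delta\le 1/3$ the optimal number of non-adaptive tests is $\Theta(k\log^2(2n/k))$, where $k=\min\{n,\ell+\log(1/\delta)\}$. For example, finding one defective item with failure probability $1/n$ takes $\Theta(\log^3 n)$ tests. When $\ell$, $n/\ell$ and $1/\delta$ tend to infinity and $\log(1/\delta)=o(\ell)$, we also determine the leading constant within a factor of $2.38$.

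When a constant-factor estimate of $d$ is known, we prove the tight bound $\Theta(\min\{d,k\}\log(2n/d))$. Both tight bounds are cases of one theorem, in which $d$ is only known to lie in a given interval. Finally, we show that adaptive deterministic algorithms need $\Theta(\ell\log(n/\ell))$ tests even when $d\le n/2$ is known exactly.
\end{abstract}

\section{Introduction}
Let $X=\{1,\ldots,n\}$ be a set of items, of which an unknown subset $I$ of size $d$ is \emph{defective}. A \emph{test} is a set $Q\subseteq X$. It is \emph{positive} if it meets $I$, and \emph{negative} otherwise. The model goes back to Dorfman~\cite{D43}. An \emph{adaptive} algorithm sees each answer before it chooses the next test, whereas a \emph{non-adaptive} algorithm commits to all its tests at the start.

We consider the task of finding any $\ell$ defective items. Deterministic versions were studied by Katona~\cite{K11}, by Ahlswede, Deppe and Lebedev~\cite{ADL12}, and by Gerbner and Vizer~\cite{GV20}. Bshouty and Haddad-Zaknoon~\cite{BH23} treated adaptive and non-adaptive, deterministic and randomized algorithms. We keep their conventions. We say that $d$ is \emph{known} if the algorithm is given $D$ with $D/4\le d\le 4D$, and that $d$ is \emph{unknown} if the only promise is $d\ge 4\ell$.

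The main theorem of~\cite{BH23} concerns non-adaptive randomized algorithms with unknown $d$. It states that, for $\ell\le n^c$ with a constant $c<1$, they need $\Omega(\ell\log^2n/(\log\ell+\log\log n))$ tests. Bshouty~\cite{B26} recently proved the bound $\Omega(\ell\log^2(n/\ell))$, which is tight when the failure probability $\delta$ is constant. The upper bounds in both papers are proportional to $\ell+\log(1/\delta)$ rather than to $\ell$. Thus, for $\ell=1$ and $\delta=1/n$, they leave a gap between $\log^2n$ and $\log^3n$, and the gap widens for smaller $\delta$. In this paper we close it for all $\delta$.

\subsection{Detecting $\ell$ Defective Items with Failure Probability $\delta$}
Let $t^*(n,\ell,\delta,a,b)$ be the least number of tests of a non-adaptive randomized algorithm that, for every $I$ with $a\le |I|\le b$, detects $\ell$ defective items with probability at least $1-\delta$. Our main result is the following, where $\log(1/0)=\infty$.

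\begin{theorem}\label{main}
Let $2\ell\le a$, $16a\le b\le n$ and $0\le\delta\le 1/3$. Put
$k=\min\{b,\ell+\log(1/\delta)\}$ and $u=\max\{a,k\}$. Then, with absolute implied constants,
$$t^*(n,\ell,\delta,a,b)=\Theta\left(k\,\log\frac{2b}{u}\,\log\frac{2n}{u}\right).$$
\end{theorem}

Figure~\ref{Table} lists two special cases and two further results.

\begin{figure}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|c|c|c|}
\hline
&Algorithm&$d$&Earlier lower bound&This paper\\ \hline
(1)&Adaptive det.&known&$\Omega(\ell\log\frac nd+\log n)$ \cite{BH23}&$\Theta(\ell\log\frac n\ell)$\\ \hline
(2)&Non-adaptive rand.&known&$\Omega(\ell\log\frac nD)$ \cite{BH23}&$\Theta(\min\{D,k\}\log\frac nD)$\\ \hline
(3)&Non-adaptive rand.&unknown&$\Omega(\ell\log^2\frac n\ell)$ \cite{B26}&$\Theta(k\log^2\frac{2n}k)$\\ \hline
(4)&Constant in (3)&unknown&unspecified \cite{B26}&between $\frac3{\pi^2}$ and $\frac1{2\ln2}$\\ \hline
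\end{tabular}
\caption{The number of tests needed to detect $\ell$ defective items. Here $k=\min\{n,\ell+\log(1/\delta)\}$. Row (4) refers to the coefficient of $\ell\ln^2(n/\ell)$.}\label{Table}
\end{figure}

\begin{itemize}
\item In (1), we have $d\le n/2$. The upper bound is from~\cite{BH23}. For the lower bound, we run the algorithm on a random set that need not have size $d$, and examine the most likely sequence of answers.

\item In (2), we apply Theorem~\ref{main} with $a=D/4$ and $b=4D$, where $8\ell\le D\le n/4$. In (3), we apply it with $a=4\ell$ and $b=n$, where $\ell\le n/64$. For $\delta=0$, these give the deterministic bounds $\Theta(D\log(n/D))$ and $\Theta(n)$ of~\cite{BH23}.

The upper bound samples the items at geometrically decreasing rates and applies a deterministic algorithm to each sample, as in the samplers of~\cite{JST11}.

The lower bound in terms of $\delta$ is the main contribution. Following Kapralov et al.~\cite{KNPWWY17}, we start with a random defective set and repeatedly delete the item that the algorithm outputs, together with a few random items. The random deletions keep the set close enough to uniform for the algorithm to succeed in most steps. In case (3), the outputs carry $\Omega(k\log^2(n/k))$ bits of information. However, the answers change after each deletion, and the new answers cannot be computed from the old ones. We show that a constant number of bits per test, together with a quarter of the outputs given as an unordered set, determines all the outputs (Lemma~\ref{count}).

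\item In (4), we assume that $\ell$, $n/\ell$ and $1/\delta$ tend to infinity and that $\log(1/\delta)=o(\ell)$. The two constants differ by the factor $\pi^2/(6\ln 2)<2.38$. We leave the exact constant open.
\end{itemize}

\subsection{Known Results for Related Problems}
Assadi, Chakrabarty and Khanna~\cite{ACK20} call the case $\ell=1$ \emph{single element recovery}. They list its non-adaptive complexity for constant $\delta$, which is $\Theta(\log^2n)$, as folklore.

Kapralov et al.~\cite{KNPWWY17} proved a bound of the same form as (3) for a one-way communication problem. Alice holds a set, Bob holds a proper subset of it, and Bob must name elements of the difference. Their theorem does not give (3), because Bob cannot remove his items from the answers to Alice's tests. He can do so if Alice sends the number of her items in each test, but this reduction loses a factor of $\log n$. We use their deletion process and their estimate for its distribution (Lemma~\ref{smooth}).

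Zhang~\cite{Z26} also reconstructs a sequence of deletions from a short description, in order to prove deterministic lower bounds for locally thin families and related codes. His description consists of intersection sizes for some tests and the last deleted items of the others. It is made short by passing to a suitable subset of the items, chosen for one value of $d$. Our description has to serve many scales of $d$ at once, for a set drawn from all of $X$. It relies instead on the fact that an acyclic orientation of a hypergraph is determined by its in-degrees, which is known from the study of hypergraphic polytopes~\cite{BBM19}.

Our lower bound in terms of $\ell$ follows Bshouty's idea~\cite{B26} of adding up the information needed at all scales of $d$. We measure the information about a single item instead of the entropy of the answers. This leads to the constant $\pi^2/6$, which also appears in the work of Wolf et al.~\cite{WWZK84} on write-once memories.

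\subsection{Applications}
A detection procedure that is invoked many times must have a small failure probability in each invocation. Theorem~\ref{main} gives the price of this requirement. A failure probability of $2^{-\ell}$ costs only a constant factor more than a failure probability of $1/3$. Beyond that point, each additional bit of confidence costs as much as one additional defective item. In particular, if $d$ is unknown, $\ell\le\log n$ and $\delta=1/n$, then $\Theta(\log^3n)$ non-adaptive tests are necessary and sufficient. The lower bound also applies to the harder task of sampling a random defective item.

\section{Definitions and Preliminary Results}
We write $X=[n]=\{1,\ldots,n\}$, and $\log$ is the logarithm to base $2$. For tests $Q_1,\ldots,Q_t$ and a set $J\subseteq X$, the \emph{answer vector} $Y(J)\in\{0,1\}^t$ has $i$th entry $1$ if and only if $Q_i\cap J\ne\emptyset$. Thus $Y(J\cup J')=Y(J)\vee Y(J')$. A non-adaptive randomized algorithm with $t$ tests draws a random seed, independently of $I$. The seed determines the tests and a function from answer vectors to outputs.

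\begin{lemma}\label{Chernoff}{\bf Chernoff's Bound.}
If $Z$ is binomial with mean $\mu$ and $0\le\lambda\le1$, then $\Pr[Z<(1-\lambda)\mu]\le e^{-\lambda^2\mu/2}$ and $\Pr[Z>2\mu]\le e^{-\mu/3}$.
\end{lemma}

Entropy $H$ and mutual information $\MI$ are measured with natural logarithms, and $h(q)=-q\ln q-(1-q)\ln(1-q)$. The next lemma is the standard Donsker--Varadhan inequality.

\begin{lemma}\label{DV}
Let $A,B$ be random variables with finite ranges, and let $A'$ be a copy of $A$ that is independent of $B$. For every real function $f$,
$$\MI(A;B)\ge \E[f(A,B)]-\ln\E[e^{f(A',B)}].$$
\end{lemma}

We also use the following results of~\cite{BH23}.

\begin{lemma}\label{oldAD}
Let $\ell\le d\le n/2$. An adaptive deterministic algorithm can detect $\ell$ defective items with $\ell\log(n/\ell)+3\ell$ tests. Every such algorithm needs at least $\ell\log(n/d)$ tests, even if it knows $d$ exactly.
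\end{lemma}

\begin{lemma}\label{one}
On $s$ items, $\log s+O(\log\log 4s)$ non-adaptive deterministic tests suffice to decide whether exactly one item is defective and, if so, to find it.
\end{lemma}

\section{Adaptive and Deterministic}
This section shows that the algorithm in Lemma~\ref{oldAD} is asymptotically optimal for every $d\le n/2$. Together with that lemma, the next theorem gives (1) in Figure~\ref{Table}.

\begin{theorem}\label{AD}
Let $\ell\le d\le n/2$. An adaptive deterministic algorithm that knows $d$ exactly and detects $\ell$ defective items makes at least
$\ell\log(n/\ell)-\ell\log\log(n/\ell)-2\ell$
tests in the worst case.
\end{theorem}
\begin{proof}
Let $t$ be the worst-case number of tests. By Lemma~\ref{oldAD}, $t\ge1$. We claim that
\begin{equation}\label{ADeq}
t\ge\ell\log\frac n{4t}.
\end{equation}
If $t\ge d$, this follows from Lemma~\ref{oldAD}, and if $4t\ge n$, it is trivial. So let $t<d$ and $p:=4t/n<1$.

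View the algorithm as a binary decision tree of depth at most $t$, adding a leaf for every answer that cannot occur on a set of size $d$. Run it on a random set that contains each item independently with probability $p$. Some leaf is reached with probability at least $2^{-t}$. Let $Z$ be the union of the negative tests on the path to this leaf. Then $(1-p)^{|Z|}\ge2^{-t}$, so $|Z|<t/p=n/4$ and $|X\setminus Z|\ge d+1$.

Every positive test on the path has an item outside $Z$. Choose one such item from each of them, and add items outside $Z$ until there are $d$. The resulting set reaches the leaf, so the leaf outputs a set $L$ of $\ell$ items. Let $x\in L$. If every positive test on the path had an item outside $Z\cup\{x\}$, the same construction would give a set of size $d$ that reaches the leaf and avoids $x$. This is impossible, so some positive test $Q$ satisfies $Q\setminus Z=\{x\}$. It follows that every set that reaches the leaf, whatever its size, contains $L$. Hence $2^{-t}\le p^\ell$, which is (\ref{ADeq}).

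If $t>\ell\log(n/\ell)$, we are done. Otherwise, substitute $t\le\ell\log(n/\ell)$ in the right-hand side of (\ref{ADeq}).\qed
\end{proof}

\section{Non-Adaptive and Deterministic}
This section contains three lemmas about a fixed family of tests. The first is used for the upper bounds, and the other two for the lower bounds.

The first lemma combines the selectors of~\cite{DGV05} with the decoder of~\cite{BH23}. We include its proof for completeness. The tests are obtained by the probabilistic method, and the decoding takes polynomial time.

\begin{lemma}\label{selector}
Let $S\subseteq X$, $|S|=N$ and $r\ge1$. There is a non-adaptive deterministic algorithm with $O(r\log(2+N/r))$ tests that outputs only defective items, and outputs at least $|I\cap S|/2$ of them whenever $|I\cap S|\le r$.
\end{lemma}
\begin{proof}
All the tests are subsets of $S$. Call $x$ \emph{isolated in} $E$ if $Q\cap E=\{x\}$ for some test $Q$. We first find tests such that, in every $E\subseteq S$ with $|E|\le2r$, at least $3|E|/4$ items are isolated.

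For each $g=1,2,4,\ldots$ with $g\le2r$, take $t_g$ random tests, each containing each item of $S$ independently with probability $1/(4g)$. Let $E'\subseteq E\subseteq S$, where $g\le|E|<2g$ and $|E'|>|E|/4$. One such test isolates an item of $E'$ in $E$ with probability at least
$$\frac g4\cdot\frac1{4g}\left(1-\frac1{4g}\right)^{2g}\ge\frac1{32}.$$
There are at most $2^{2g}\binom{N+2g}{2g}\le(2e(1+N/g))^{2g}$ pairs $(E,E')$. So, for a suitable $t_g=O(g\log(2+N/g))$, the probability that for some pair no item of $E'$ is isolated in $E$ is at most $4^{-g}$. These probabilities sum to less than $1$. Hence the required tests exist, and their number is $\sum_gt_g=O(r\log(2+N/r))$.

Let $J=I\cap S$, and let $P\supseteq J$ be the set of items of $S$ that are in no negative test. The algorithm outputs the items that are isolated in $P$. If $Q\cap P=\{x\}$, then $Q$ is positive and $x$ is its only possible defective item. So all the outputs are defective.

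Let $1\le|J|\le r$. If $|P|\ge2|J|$, take $E$ with $J\subseteq E\subseteq P$ and $|E|=2|J|$. Some item of $E\setminus J$ is isolated in $E$. The test that isolates it is negative and meets $P$, a contradiction. Therefore $|P|<2r$, and there are at least $3|P|/4\ge|J|/2$ outputs.\qed
\end{proof}

We now turn to the main combinatorial tool.

\begin{definition}
Fix tests $Q_1,\ldots,Q_t$ and functions $\phi_1,\ldots,\phi_g:\{0,1\}^t\to X$. A sequence $(x_1,\ldots,x_g)$ of distinct items is {\it decodable} if
$$x_j=\phi_j\bigl(Y(\{x_j,x_{j+1},\ldots,x_g\})\bigr)\qquad\mbox{for all }j\in[g].$$
\end{definition}

A decodable sequence is determined by the steps at which the tests become negative. This bounds the number of such sequences by $(g+1)^t$, which would lose a factor of $\log g$ in Theorem~\ref{main}. The next lemma avoids the loss.

\begin{lemma}\label{count}
Let $t,g\ge1$ and $U=Q_1\cup\cdots\cup Q_t$. For every real $\rho\ge1$, the number of decodable sequences is at most
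$$2^{7t+g}\,\rho^{g/4}\,e^{|U|/\rho}.$$
\end{lemma}
\begin{proof}
Consider a decodable sequence and a set $F\subseteq U\cap\{x_1,\ldots,x_g\}$. If $Q_i\cap F\ne\emptyset$, define the \emph{marker} $f(i)$ to be the item of $Q_i\cap F$ that comes last in the sequence. Let $r_i$ be the number of items of $Q_i$ that come after $f(i)$ in the sequence. If $Q_i\cap F=\emptyset$, then $Q_i$ has no marker, and $r_i$ is the number of items of $Q_i$ in the whole sequence. For $x\in F$, let $w_x=|\{i:f(i)=x\}|$.

Suppose that each item of $U\cap\{x_1,\ldots,x_g\}$ is put in $F$ independently with probability $1/8$. If $r_i\ge s$, then the last $s$ items of $Q_i$ in the sequence are all outside $F$. So $\E[r_i]\le\sum_{s\ge1}(7/8)^s=7$, and
$$\E\left[\frac{8|F|}g+\frac1{7t}\sum_{i=1}^tr_i\right]\le2.$$
Hence we can fix $F$ with $|F|\le g/4$ and $\sum_ir_i\le14t$. We call $(F,w,r)$ the \emph{description} of the sequence. It does not record the order of the items of $F$.

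We show that two decodable sequences with the same description are equal. Let $f$ and $f'$ be their marker functions. Both are defined on $\{i:Q_i\cap F\ne\emptyset\}$. For $x\in F$, let ${\rm pos}(x)$ be the position of $x$ in the first sequence. Since $f'(i)\in Q_i\cap F$, we have ${\rm pos}(f'(i))\le{\rm pos}(f(i))$ for every $i$. On the other hand,
$$\sum_i{\rm pos}(f'(i))=\sum_{x\in F}w_x\,{\rm pos}(x)=\sum_i{\rm pos}(f(i)).$$
Therefore $f=f'$.

Now suppose that the two sequences share the prefix $x_1,\ldots,x_{j-1}$. Whether $Q_i$ meets the rest of the sequence is decided as follows.
\begin{enumerate}
\item If $Q_i$ has a marker that is not in the prefix, then it does.
\item If $Q_i$ has a marker in the prefix, then it does if and only if fewer than $r_i$ items of $Q_i$ follow the marker in the prefix.
\item If $Q_i$ has no marker, then it does if and only if the prefix has fewer than $r_i$ items of $Q_i$.
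\end{enumerate}
So $Y(\{x_j,\ldots,x_g\})$ is the same for both sequences. Applying $\phi_j$ shows that their $j$th items agree. By induction, the sequences are equal.

It remains to count the descriptions. The number of sets $F$ is at most
$$\sum_{s\le g/4}\binom{|U|}s\le\rho^{g/4}\left(1+\frac1\rho\right)^{|U|}\le\rho^{g/4}e^{|U|/\rho}.$$
Since $\sum_xw_x\le t$, for each $F$ there are at most $\binom{t+|F|}{|F|}\le2^{t+g}$ vectors $w$. There are at most $\binom{15t}t\le(15e)^t\le2^{6t}$ vectors $r$.\qed
\end{proof}

The last lemma bounds the total information that the answers give about newly added items.

\begin{lemma}\label{info}
Fix $t$ tests. Let $z_1,z_2,\ldots$ be independent uniform items of $X$, and let $Y_j=Y(\{z_1,\ldots,z_j\})$. Then $\sum_{j\ge1}\MI(z_j;Y_j)\le\pi^2t/6$.
\end{lemma}
\begin{proof}
Let $p_i=|Q_i|/n$. The vectors $Y_{j-1}$ and $Y_j$ agree on all the tests that do not contain $z_j$. Also, $Y_{j-1}$ is independent of $z_j$, and its $i$th entry is $0$ with probability $(1-p_i)^{j-1}$. Hence
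\begin{align*}
H(Y_{j-1})=H(Y_{j-1}|z_j)&\le H(Y_j|z_j)+H(Y_{j-1}|Y_j,z_j)\\
&\le H(Y_j|z_j)+\sum_{i=1}^tp_i\,h((1-p_i)^{j-1}),
\end{align*}
and so
$$\MI(z_j;Y_j)\le H(Y_j)-H(Y_{j-1})+\sum_{i=1}^tp_i\,h((1-p_i)^{j-1}).$$
We have $H(Y_0)=0$. Also $H(Y_j)\to0$, since almost surely every non-empty test is eventually positive. It therefore suffices to show that $\sum_{j\ge0}p\,h((1-p)^j)\le\pi^2/6$.

For $p\in\{0,1\}$ the sum is $0$. Otherwise let $q_j=(1-p)^j$. By the concavity of $h$, the function $h(q)/q$ is decreasing. Thus
$$\sum_{j\ge0}p\,h(q_j)=\sum_{j\ge0}(q_j-q_{j+1})\frac{h(q_j)}{q_j}\le\int_0^1\frac{h(q)}q\,dq=\int_0^1\frac{-\ln(1-q)}q\,dq=\frac{\pi^2}6.$$\qed
\end{proof}

\section{Non-Adaptive and Randomized}
This section proves Theorem~\ref{main}, and with it (2) and (3) in Figure~\ref{Table}. It also proves (4). We begin with the upper bounds.

\begin{theorem}\label{upper}
With the assumptions and notation of Theorem~\ref{main}, there is a non-adaptive randomized algorithm that makes $O(k\log(2b/u)\log(2n/u))$ tests and, whenever $a\le d\le b$, detects $\ell$ defective items with probability at least $1-\delta$. It never outputs a non-defective item.
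\end{theorem}
\begin{proof}
If $k=b$, use Lemma~\ref{selector} with $S=X$ and $r=b$. So let $k=\ell+\log(1/\delta)$.

For $i=0,1,\ldots,\lceil\log(b/u)\rceil$, let $D_i=2^iu$ and $p_i=\min\{1,32k/D_i\}$. Form $S_i$ by taking each item independently with probability $p_i$. If $|S_i|\le2p_in$, run the algorithm of Lemma~\ref{selector} on $S_i$ with $r=64k$. Output $\ell$ of the items found, if there are that many. There are $O(\log(2b/u))$ runs. In each of them $|S_i|/r\le n/u$, so each makes $O(k\log(2n/u))$ tests.

Let $i$ be the least index with $d\le D_i$. If $p_i=1$, then $S_i=X$ and $d\le32k$, so run $i$ finds at least $d/2\ge\ell$ items.

Suppose that $p_i<1$. Then $d\ge D_i/2$. For $i\ge1$ this follows from the choice of $i$, and for $i=0$ we have $u>32k$, so $D_0=a\le d$. Thus $\mu=p_id$ lies in $[16k,32k]$. By Lemma~\ref{Chernoff}, we have $8k\le|I\cap S_i|\le64k$ and $|S_i|\le2p_in$, except with probability at most
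$$e^{-\mu/8}+2e^{-\mu/3}\le3e^{-2k}\le2^{-k}\le\delta.$$
When these inequalities hold, run $i$ finds at least $4k\ge\ell$ items.\qed
\end{proof}

The next theorem is the upper bound in (4). It uses the isolation method of~\cite{BH23} with harmonically distributed sample sizes.

\begin{theorem}\label{upperC}
Let $\ell\to\infty$, $n/\ell\to\infty$ and $\log(1/\delta)=o(\ell)$. Then
$$t^*(n,\ell,\delta,4\ell,n)\le\left(\frac1{2\ln2}+o(1)\right)\ell\ln^2\frac n\ell.$$
\end{theorem}
\begin{proof}
Fix $0<\epsilon<1/2$. Lemma~\ref{selector} with $S=X$ and $r=\ell/\epsilon$ handles the case $d\le\ell/\epsilon$ with $o(\ell\log^2(n/\ell))$ tests. We add tests for the case $d>\ell/\epsilon$.

Let $N=\lceil n/\ell\rceil$, $W=\sum_{s=1}^N1/s$ and $M=\lceil\ell W/(1-\epsilon)^3\rceil$. Perform $M$ independent trials. In each trial, choose $s\in[N]$ with probability $1/(sW)$, draw a list of $s$ independent uniform items, and apply Lemma~\ref{one} to the $s$ positions of the list. A trial makes $O(\log N)$ tests, and $(1/2+o(1))\log N$ tests in expectation. By Hoeffding's inequality, the total exceeds $(1/2+\epsilon)M\log N$ with probability $e^{-\Omega(\epsilon^2M)}$. In that event the algorithm makes no tests and fails.

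Let $p=d/n$. Exactly one position of the list is defective with probability
$$\sum_{s=1}^N\frac{sp(1-p)^{s-1}}{sW}=\frac{1-(1-p)^N}W\ge\frac{1-e^{-1/\epsilon}}W\ge\frac{1-\epsilon}W.$$
The item found is then uniform in $I$. So, while fewer than $\ell$ items have been found, each trial finds a new one with probability at least $(1-\epsilon)^2/W$. By comparison with a binomial variable and Lemma~\ref{Chernoff}, fewer than $\ell$ items are found with probability at most $e^{-\epsilon^2\ell/2}$.

Neither part of the algorithm outputs a non-defective item. The failure probability is $e^{-\Omega(\epsilon^2\ell)}$, which is eventually less than $\delta$. The number of tests is at most $(1+O(\epsilon)+o(1))\,\ell\ln^2(n/\ell)/(2\ln2)$, and $\epsilon$ is arbitrary.\qed
\end{proof}

We now turn to the lower bounds. The first one accounts for $\ell$.

\begin{theorem}\label{lowerL}
With the assumptions of Theorem~\ref{main},
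\begin{equation}\label{sumbound}
t^*(n,\ell,\delta,a,b)\ge\frac{6\ell}{\pi^2}\sum_{2a\le j\le b}\frac1j\max\left\{0,(1-\delta)\ln\frac nj-2\right\}.
\end{equation}
Moreover, $t^*(n,\ell,\delta,a,b)=\Omega(\ell\log(b/a)\log(n/a))$.
\end{theorem}
\begin{proof}
Consider an algorithm with $t$ tests. We may assume that its output $L$ always has exactly $\ell$ items. Fix an integer $j$ with $2a\le j\le b$, and run the algorithm on $I=\{z_1,\ldots,z_j\}$, with the notation of Lemma~\ref{info}. The expected number of draws that repeat an earlier draw is at most $j^2/(2n)$. By Markov's inequality, $|I|\ge j/2\ge a$ with probability at least $1-j/n$. When the algorithm succeeds, $z_i\in L$ for at least $\ell$ indices $i\le j$. By symmetry,
$$\Pr[z_j\in L]\ge(1-\delta)\left(1-\frac jn\right)\frac\ell j.$$

For a fixed seed, $L$ is a function of $Y_j$. Apply Lemma~\ref{DV}, with $f$ equal to $\ln(n/j)$ if the item belongs to $L$ and to $0$ otherwise. An independent uniform item belongs to $L$ with probability $\ell/n$, so the subtracted term is at most $\ln(1+\ell/j)\le\ell/j$. Since $(j/n)\ln(n/j)\le1$, the average of $\MI(z_j;Y_j)$ over the seeds is at least
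$$\Pr[z_j\in L]\ln\frac nj-\frac\ell j\ge\frac\ell j\left((1-\delta)\ln\frac nj-2\right).$$
It is also non-negative. Summing over $j$ and using Lemma~\ref{info} gives (\ref{sumbound}).

Suppose that $\ln(n/a)\ge12$. For $2a\le j\le\sqrt{ab}$ we have $n/j\ge\sqrt{n/a}$, so the maximum in (\ref{sumbound}) is at least $\frac16\ln(n/a)$. The sum of $1/j$ over this range is at least $\ln(\sqrt{b/a}/3)$, which is $\Omega(\log(b/a))$ because $b\ge16a$.

If $\ln(n/a)<12$, it suffices to show that $t=\Omega(\ell)$. Each seed allows at most $2^t$ outputs. A uniform set of size $\lceil a\rceil\le n/8$ contains a given output with probability at most $8^{-\ell}$. Hence $2^t8^{-\ell}\ge2/3$, and $t\ge2\ell$.\qed
\end{proof}

For $a=4\ell$ and $b=n$, the sum in (\ref{sumbound}) is at least $\frac{1-\delta}2\ln^2(n/\ell)-O(\ln(n/\ell))$. This gives the lower bound in (4).

For the lower bound in terms of $\delta$, we need to know that an adversary who deletes one item in each step cannot move a randomly shrinking set far from the uniform distribution. This is due to Kapralov et al.~\cite{KNPWWY17}. We prove it in the form that we use.

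\begin{lemma}\label{smooth}
Let $K\ge1$, and let $n\ge d_1>\cdots>d_{m+1}\ge1$ be integers with $d_j\ge2^{1/K}d_{j+1}$. Let $I_1$ be a uniform $d_1$-subset of $X$. For $j\in[m]$, delete from $I_j$ at most one item, chosen as a function of $I_j$, and let $I_{j+1}$ be a uniform $d_{j+1}$-subset of what remains. Then, for every $j\le m+1$ and every set $J$ of size $d_j$,
$$\Pr[I_j=J]\le e^{3K}\Big/\binom n{d_j}.$$
\end{lemma}
\begin{proof}
We have $\Pr[J\subseteq I_1]=\binom{d_1}{d_j}/\binom n{d_j}$. For $i<j$, given any value of $I_i$ that contains $J$, the probability that $J\subseteq I_{i+1}$ is at most
$$\frac{\binom{d_{i+1}}{d_j}}{\binom{d_i-1}{d_j}}=\frac{\binom{d_{i+1}}{d_j}}{\binom{d_i}{d_j}}\cdot\frac1{1-d_j/d_i}.$$
Multiplying these bounds gives $\binom n{d_j}\Pr[I_j=J]\le\prod_{r\ge1}(1-2^{-r/K})^{-1}$. The natural logarithm of this product is
$$\sum_{r\ge1}\sum_{s\ge1}\frac{2^{-rs/K}}s=\sum_{s\ge1}\frac1{s(2^{s/K}-1)}\le\frac K{\ln2}\sum_{s\ge1}\frac1{s^2}<3K.$$\qed
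\end{proof}

The following is our main lower bound. It holds even for detecting a single item.

\begin{theorem}\label{lowerD}
Let $3\le K\le v$ be integers, let $4v\le b\le n$, and let $\delta\le e^{-3K}/16$. Suppose that a non-adaptive randomized algorithm with $t$ tests detects one defective item with probability at least $1-\delta$ whenever $v\le d\le b$. Then
$$t\ge\frac K{5000}\,\ln\frac bv\,\log\frac nv.$$
\end{theorem}
\begin{proof}
Let $\rho=n/v\ge4$ and $m=\lfloor(K/4)\ln(b/v)\rfloor$. Since $(K/4)\ln(b/v)>1$,
\begin{equation}\label{mbound}
m\ge\frac K8\ln\frac bv\ge\frac K6.
\end{equation}
Define $d_{m+1}=v$ and $d_j=d_{j+1}+\lceil d_{j+1}/K\rceil$ for $j=m,\ldots,1$. Since $v\ge K$, we have $2^{1/K}\le1+1/K\le d_j/d_{j+1}\le1+2/K$. Therefore $d_1\le ve^{2m/K}\le\sqrt{bv}$, and so
\begin{equation}\label{d1}
d_1\le b\qquad\mbox{and}\qquad n/d_1\ge\sqrt\rho\ge2.
\end{equation}

\medskip\noindent{\it Fixing the seed.}
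We may assume that the algorithm always outputs one item. For a given seed, let $\phi:\{0,1\}^t\to X$ be its output function, and write $x(J)=\phi(Y(J))$. Call $J$ \emph{good} if $x(J)\in J$ and $Y(J\setminus\{x(J)\})\ne Y(J)$, and \emph{bad} otherwise. For $j\in[m]$, let $\beta_j$ be the fraction of the $d_j$-sets that are bad.

If $J$ is bad and the algorithm is correct on $J$, then $J'=J\setminus\{x(J)\}$ has the same answer vector as $J$, so the algorithm errs on $J'$. The map $J\mapsto J'$ is injective, because $J=J'\cup\{x(J')\}$. Both $d_j-1$ and $d_j$ lie in $[v,b]$, and $\binom n{d_j-1}\le\binom n{d_j}$ by (\ref{d1}). Hence the expectation of $\beta_j$ over the seeds is at most $2\delta$. We fix a seed with $\sum_{j=1}^m\beta_j\le2\delta m$. Let $Q_1,\ldots,Q_t$ be its tests.

\medskip\noindent{\it The deletion process.}
Let $I_1$ be a uniform $d_1$-set. For $j=1,\ldots,m$, do the following.
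\begin{enumerate}
\item If $I_j$ is good, let $x_j=x(I_j)$ and $I_j'=I_j\setminus\{x_j\}$. Otherwise, let $I_j'=I_j$.
\item Let $I_{j+1}$ be a uniform $d_{j+1}$-subset of $I_j'$, and let $N_j=I_j'\setminus I_{j+1}$.
\end{enumerate}
We call a possible outcome $(I_1,\ldots,I_{m+1})$ a \emph{chain}. By Lemma~\ref{smooth}, the expected number of $j\in[m]$ for which $I_j$ is bad is at most $2\delta me^{3K}\le m/8$. So, with probability at least $3/4$, at least $m/2$ of the sets $I_1,\ldots,I_m$ are good.

Let $U$ be the union of the tests that are disjoint from $I_{m+1}$. There are at most $2^t$ unions of tests, and a uniform $v$-set avoids a fixed set $Z$ with probability at most $e^{-|Z|/\rho}$. By Lemma~\ref{smooth} and the union bound,
\begin{equation}\label{Ubound}
|U|\le\rho\,(t+3K+2),
\end{equation}
except with probability at most $e^{3K}2^te^{-(t+3K+2)}<1/4$.

Both events hold with probability at least $1/2$. Hence there is a set $G\subseteq[m]$ of size $g\ge m/2$ for which the following family $\mathcal C$ has probability at least $2^{-m-1}$. It consists of the chains that satisfy (\ref{Ubound}) and have $\{j\in[m]:I_j\mbox{ is good}\}=G$.

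Along a chain, a negative test stays negative, and each step with a good set turns at least one test from positive to negative. With (\ref{mbound}), this gives
\begin{equation}\label{tg}
t\ge g\ge m/2\ge K/12.
\end{equation}

\medskip\noindent{\it Many chains differ only in the outputs.}
For a chain in $\mathcal C$, the size $n_j$ of $N_j$ is $d_j-d_{j+1}-1$ if $j\in G$, and $d_j-d_{j+1}$ otherwise. All the chains in $\mathcal C$ have the same probability $P$, where
\begin{align*}
\frac1P&=\binom n{d_1}\prod_{j\in G}\binom{d_j-1}{d_{j+1}}\prod_{j\in[m]\setminus G}\binom{d_j}{d_{j+1}}\\
&=\frac{n!}{(n-d_1)!\;v!\;n_1!\cdots n_m!}\prod_{j\in G}\frac1{d_j}.
\end{align*}
Call $(N_1,\ldots,N_m,I_{m+1})$ the \emph{background} of the chain. It consists of disjoint sets of prescribed sizes, with $d_1-g$ items in total. So the number of backgrounds is at most
$$M=\frac{n!}{(n-d_1+g)!\;v!\;n_1!\cdots n_m!}.$$
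Therefore some background is shared by at least
\begin{equation}\label{many}
\frac{2^{-m-1}}{PM}\ge2^{-m-1}\left(\frac{n-d_1}{d_1}\right)^g\ge2^{-m-1}\left(\frac{\sqrt\rho}2\right)^g
\end{equation}
chains of $\mathcal C$, where the last step uses (\ref{d1}).

\medskip\noindent{\it The outputs form a decodable sequence.}
Fix this background. This also fixes $U$ and the sets $B_j=N_j\cup\cdots\cup N_m\cup I_{m+1}$. Every chain of $\mathcal C$ with this background satisfies
$$I_j=B_j\cup\{x_i:i\in G,\ i\ge j\},$$
so it is determined by the sequence of distinct items $(x_j)_{j\in G}$.

Replace every test that meets $I_{m+1}$ by the empty test, and let $Y'$ denote the answer vector for the new tests. Their union is $U$. The replaced tests are positive on every $B_j$, so for $j\in G$,
$$x_j=\phi\bigl(Y(B_j)\vee Y'(\{x_i:i\in G,\ i\ge j\})\bigr).$$
Thus $(x_j)_{j\in G}$ is decodable for the new tests and the fixed functions $y\mapsto\phi(Y(B_j)\vee y)$, $j\in G$. By Lemma~\ref{count}, (\ref{Ubound}) and (\ref{many}),
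$$2^{-m-1-g}\rho^{g/2}\le2^{7t+g}\rho^{g/4}e^{t+3K+2}.$$
Taking logarithms and using (\ref{tg}) and $t\ge1$, we get
$$\frac g4\log\rho\le7t+2g+m+1+\frac32(t+3K+2)\le71t.$$
By (\ref{mbound}), $g\ge(K/16)\ln(b/v)$. Since $4\cdot16\cdot71<5000$, the theorem follows.\qed
\end{proof}

We can now prove the main theorem.

\begin{proof}[of Theorem~\ref{main}]
The upper bound is Theorem~\ref{upper}. If $k\le100\ell$, the lower bound follows from Theorem~\ref{lowerL}, because $u\ge a$ and $n\ge b\ge16a$.

Let $k>100\ell$. Then $\log(1/\delta)\ge k-\ell\ge k/2$. Put $K=\lfloor k/16\rfloor\ge6$ and $v=\max\{K,\lceil a\rceil\}$. Since $k>100$, we have $\delta\le2^{-k/2}\le e^{-3K}/16$. Also $a\le v\le b/8$ and $v\le2u$. An algorithm that detects $\ell$ defective items also detects one, so Theorem~\ref{lowerD} gives
$$t^*(n,\ell,\delta,a,b)=\Omega\left(k\log\frac bv\log\frac nv\right).$$
Finally, $2b/u\le4b/v\le(b/v)^2$, and in the same way $2n/u\le(n/v)^2$.\qed
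\end{proof}

\end{document}
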